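# KL-Penalized Robust Nash Learning Beyond Convexity: A Dimension-Free Polynomial Rate with an Asymptotically Optimal Oracle Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Nash learning from human feedback (NLHF) asks for a policy that withstands the worst competitor under the worst plausible preference. Finding this worst pair is a nonconvex problem. Existing convergence rates for continuous ambiguity sets either assume exact integrals over the set or regularize strongly enough to restore convexity. We remove both requirements for convex sets of evaluator mixtures. Let $\tau$ weight the policies' KL regularizer and let $\lambda$ weight a KL penalty on the mixture. For every fixed $\lambda,\tau>0$, restarted stochastic fictitious play finds an $\varepsilon$-optimal policy with high probability by solving $\widetilde O(\varepsilon^{-1/(8\lambda\tau)-2})$ convex programs, whatever the numbers of evaluators and responses. The exponent is asymptotically optimal, including the constant $1/8$: as $\lambda,\tau\to0$, every algorithm that accesses the set through convex programs has worst-case exponent at least $(1-o(1))/(8\lambda\tau)$. Without the penalty, we obtain the same type of rate for a KL ball whose Lagrange multiplier at worst replies is bounded below. For unpenalized general convex sets of KL radius $\rho\le1$ and small $\varepsilon$, the oracle complexity is instead $\exp(\Theta(\rho/(\tau\varepsilon)))$.

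## 1 Introduction

Pairwise comparisons are a common signal for aligning language models, and comparisons pooled from many people need not follow any reward ordering. NLHF accommodates this by solving a KL-regularized zero-sum game between two response policies (Munos et al., 2024). Its solution depends on the composition of the evaluator population, which is rarely known at deployment.

Robust and pessimistic NLHF therefore let an adversary select the preference model as well as the competitor (Gupta et al., 2025). These two choices interact bilinearly, and the adversary's problem loses convexity. Anonymous (2027), the starting point of this paper, lifts the adversary to a joint law over scenarios and responses and proves an $O(\log T/T)$ rate for compact convex ambiguity sets. Each iteration, however, assumes exact integrals over the ambiguity set. Ahmed et al. (2026) instead charge the adversary a KL penalty with multiplier $\lambda$. Their updates are explicit, but their guarantee requires $\lambda\tau\ge1/4$, where $\tau$ is the policy temperature. At $\tau=0.01$ this forces $\lambda\ge25$.

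It has thus remained open whether robust NLHF can be solved efficiently when there are many evaluators and the adversary's problem is nonconvex. We answer this question for any compact convex set of evaluator mixtures with a KL penalty of weight $\lambda\ge0$. The case $\lambda=0$ is the objective of Anonymous (2027). We measure cost by the number of convex programs solved over the ambiguity set. Our contributions are the following.

**Global optimization by a local dynamic.** We let the adversary grow a panel of evaluators, drawing each new member from a best response to the current competitor. This process can be trapped by a local optimum. We prove that for $\lambda>0$ it nevertheless comes within $\varepsilon$ of the global optimum with probability $\widetilde\Omega(\varepsilon^{1/(8\lambda\tau)})$, on every instance (Theorem 3.2).

**Certified policies at a polynomial rate.** Restarts give an $\varepsilon$-optimal policy and its value after $\widetilde O(\varepsilon^{-1/(8\lambda\tau)-2})$ convex programs (Theorem 4.1). The hidden constants depend only on $\lambda$ and $\tau$. On the full simplex every step has a closed form, so for fixed $\lambda,\tau>0$ this is a fully polynomial randomized approximation scheme. The rate extends to the unpenalized KL ball when its multiplier at worst replies is bounded below (Theorem 4.2).

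**Matching lower bounds.** In the same access model, the constant $1/8$ cannot be improved as $\lambda,\tau\to0$ (Theorem 5.1). We also describe the passage from polynomial to exponential cost. For sets of KL radius $\rho\le1$ and sufficiently small $\varepsilon+\lambda\rho$, the complexity is

$$\exp\Big(\Theta\Big(\tfrac1{\lambda\tau}\log\big(1+\tfrac{\lambda\rho}{\varepsilon}\big)\Big)\Big)$$

up to a polynomial factor (Theorems 4.1 and 5.2). At $\lambda=0$ the exponent is $\Theta(\rho/(\tau\varepsilon))$, so the integrals assumed by Anonymous (2027) cannot be computed with polynomially many convex programs.

The lower bounds concern sets given by an oracle. They do not exclude faster methods for a particular known set, such as the simplex.

### 1.1 Related Work

**Robust preference games.** Besides the two works above, Gupta et al. (2025) optimize a penalized surrogate of the pessimistic objective. Khalaf et al. (2026) compute robust maximal lotteries by linear programming, which is possible because their competitor is unregularized. Penalizing a change of model by relative entropy is the multiplier formulation of Hansen & Sargent (2001).

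**Fictitious play.** Our inner dynamic is a variant of stochastic fictitious play (Fudenberg & Kreps, 1993). In potential games, Hofbauer & Sandholm (2002) prove convergence to perturbed equilibria, which need not maximize the potential globally. Lascu & Majka (2025) reach the global optimum of nonconvex entropic problems by a best-response flow, provided the regularization is strong enough to make the best response a contraction. We need no such condition.

**Global approximation.** Replacing a mixed strategy by a sample and enumerating samples is the method of Lipton et al. (2003), extended to general convex domains by Bernasconi et al. (2026). Its cost is exponential in $1/\varepsilon^2$. We use the same sparsification but draw the sample adaptively. The resulting harmonic sum is familiar from the redundancy of predictive codes (Rissanen, 1984). The scaling $\varepsilon^{-d/2}$ for $d$ nonconvex directions appears in Vavasis (1992). Our lower bounds adapt the classical devices of packing caps on a convex body and hiding them from an oracle (Dudley, 1974; Bárány & Füredi, 1987).

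## 2 Preliminaries

**Setup.** Fix a prompt with $m$ responses, a full-support reference $r\in\Delta_m$, and $\tau>0$. Write $D$ for KL divergence. Each of $K$ evaluators has a preference matrix $A^k\in[0,1]^{m\times m}$ with $A^k_{ij}+A^k_{ji}=1$. A mixture $w\in\Delta_K$ induces $A(w)=\sum_kw_kA^k$. The NLHF payoff is

$$J(\pi,\nu;A)=\pi^\top A\nu-\tau D(\pi\|r)+\tau D(\nu\|r).$$

Let $\mu\in\Delta_K$ be a full-support nominal mixture, and let $\mathcal U\subseteq\Delta_K$ be nonempty, compact and convex. Let $\rho>0$ be a known upper bound on $D(w\|\mu)$ over $\mathcal U$. Any positive $\rho\ge\log(1/\min_k\mu_k)$ is valid. For $\lambda\ge0$, define

$$g(\pi)=\min_{w\in\mathcal U,\ \nu\in\Delta_m}\big\{J(\pi,\nu;A(w))+\lambda D(w\|\mu)\big\},\qquad V^\star=\max_{\pi\in\Delta_m}g(\pi).\tag{1}$$

The function $g$ is concave. Under any deployment mixture $w\in\mathcal U$, the policy $\pi$ earns at least $g(\pi)-\lambda D(w\|\mu)$ against every competitor. We call $\pi$ *$\varepsilon$-optimal* if $g(\pi)\ge V^\star-\varepsilon$.

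**Access model.** The algorithm knows everything except $\mathcal U$. An *oracle call* submits a continuous convex function on $\Delta_K$ and receives its minimizer over $\mathcal U$, with ties broken by least Euclidean norm. This covers linear optimization, projection and separation. Our lower bounds allow all such calls. Our main algorithm uses only

$$\mathrm{BR}(u)=\arg\max_{w\in\mathcal U}\{u^\top w-\lambda D(w\|\mu)\}.$$

We count arithmetic, exponentials, logarithms and uniform random draws as exact unit-cost operations.

**Two standard facts.** For $c\in\mathbb R^m$, let $G(c)_j\propto r_je^{c_j/\tau}$. The Gibbs identity is

$$c^\top\nu-\tau D(\nu\|r)=\tau\log\sum_jr_je^{c_j/\tau}-\tau D(\nu\|G(c)).\tag{2}$$

Together with Hoeffding's lemma, it gives the following for distributions $p,q$, any $s>0$, and any vector $v$ with entries in an interval of length $b$:

$$v^\top(p-q)\le sD(p\|q)+b^2/(8s).\tag{3}$$

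Our bounds are expressed through

$$\kappa=\frac1{8\lambda\tau},\qquad H(\varepsilon)=\frac1{\lambda\tau}\log\Big(1+\frac{\lambda\rho}\varepsilon\Big),$$

with $H(\varepsilon)=\rho/(\tau\varepsilon)$ when $\lambda=0$. Note that $H(\varepsilon/2)\le2H(\varepsilon)$.

## 3 Global Worst Replies: A Change of Measure

Fix $\pi$, and let $C_{kj}=(A^k\pi)_j\in[0,1]$ be the win rate of response $j$ against $\pi$ under evaluator $k$. Write $C_k$ for row $k$ of $C$. By reciprocity, $g(\pi)=1-\tau D(\pi\|r)-\Phi^\star$, where $\Phi^\star$ is the maximum over $\mathcal U\times\Delta_m$ of

$$\Phi(w,\nu)=w^\top C\nu-\lambda D(w\|\mu)-\tau D(\nu\|r).$$

We call a maximizer $(w^\star,\nu^\star)$ a *worst reply*.

**The optimization challenge.** The function $\Phi$ is concave in each argument, but for small $\lambda\tau$ it need not be jointly concave. A local maximum overestimates $g(\pi)$, so it cannot support a robustness guarantee. We need the global maximum.

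### 3.1 Sampled fictitious play

> **Algorithm 1: One trial of length $n$**
>
> Set $\nu_0=r$. For $t=1,\dots,n$:
> 1. Set $q_t=\mu$ if $\lambda\rho\tau t\le1$, and $q_t=\mathrm{BR}(C\nu_{t-1})$ otherwise.
> 2. Draw an evaluator $k_t\sim q_t$.
> 3. Set $\nu_t=G\big(\frac1t\sum_{s\le t}C_{k_s}\big)$.
>
> Return $(\mathrm{BR}(C\nu_n),\nu_n)$.

The analysis rests on a stability property of global maximizers.

**Proposition 3.1 (Stability at a worst reply).** *Let $(w^\star,\nu^\star)$ be a worst reply and put $\mathcal E(\nu)=\tau D(\nu\|\nu^\star)$. For every $\nu\in\Delta_m$ and $w=\mathrm{BR}(C\nu)$,*

$$\big[\Phi^\star-\Phi(w,\nu)\big]+\lambda D(w^\star\|w)\le\mathcal E(\nu),\tag{4}$$

*where the divergence term is omitted if $\lambda=0$.*

Global optimality makes the bracket nonnegative. Hence $\mathcal E(\nu)$ bounds each of the two terms on the left.

**Theorem 3.2 (Global success probability).** *Let $0<\varepsilon\le1$, and call a trial successful if its output has $\Phi\ge\Phi^\star-\varepsilon$. The following hold for every instance and every $\pi$.*

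*(a) If $\lambda\ge0$ and $n=\lfloor2/(\tau\varepsilon)\rfloor$, a trial succeeds with probability at least $\frac14e^{-8H(\varepsilon)}$.*

*(b) If $\lambda>0$, $M=2+\log(1/\varepsilon)$ and $n=\lfloor M/(\tau\varepsilon)\rfloor$, a trial succeeds with probability at least $c_{\lambda,\tau}(\varepsilon/M)^{\kappa}$. The constant $c_{\lambda,\tau}>0$ depends only on $\lambda$ and $\tau$.*

The proof compares a trial with an ideal process that draws evaluators independently from the unknown $w^\star$. Under the ideal process, the mean of $\mathcal E(\nu_t)$ is at most about $1/(8\tau t)$. By (4), the next draw of the trial then differs from the ideal draw by at most about $\kappa/t$ in KL divergence. The two path laws therefore differ by only $\kappa\log n+O(1)$. Complete proofs of all results are in Appendices A and B.

**Remark 1 (Why the draws are adaptive).** Drawing every evaluator from $\mu$ costs $nD(w^\star\|\mu)$ in path divergence, and the same argument then yields only an exponentially small probability. Feeding the panel back into the sampling law makes this cost logarithmic in $n$.

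## 4 Restarted Fictitious Play for Robust Policies

### 4.1 Algorithm and convergence

The leader runs weighted dual averaging (cf. Nesterov, 2009) against approximate worst replies. As in Anonymous (2027), a mixture of replies supplies an upper bound on $V^\star$.

> **Algorithm 2: Robust NLHF with restarts**
>
> Take the trial length $n$ and probability bound $p$ from Theorem 3.2 at accuracy $\varepsilon/2$. Set $T=\lceil4/(\tau\varepsilon)\rceil$, $N=\lceil p^{-1}\log(T/\delta)\rceil$, $S_i=i(i+1)/2$ and $\bar a_0=0$. For $i=1,\dots,T$:
> 1. Set $\pi_i=G(\bar a_{i-1})$.
> 2. Run $N$ independent trials against $\pi_i$. Keep the output $(w^i,\nu^i)$ with the largest $\Phi$.
> 3. Set $a_i=A(w^i)\nu^i$ and $\bar a_i=S_i^{-1}\sum_{l\le i}l\,a_l$.
>
> Let $f_i(\pi)=J(\pi,\nu^i;A(w^i))+\lambda D(w^i\|\mu)$. Return $\bar\pi=S_T^{-1}\sum_ii\,\pi_i$ and $\bar V=\max_\pi S_T^{-1}\sum_ii\,f_i(\pi)$, which is explicit by (2).

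A *step* is one iteration of a trial, or the computation and evaluation of its output.

**Theorem 4.1 (Dimension-free convergence).** *Let $0<\varepsilon\le1$ and $0<\delta\le1/2$. Algorithm 2 always satisfies $V^\star\le\bar V$, and with probability at least $1-\delta$,*

$$\bar V-\varepsilon\le g(\bar\pi)\le V^\star\le\bar V.$$

*With the parameters of Theorem 3.2(a), for any $\lambda\ge0$, the number of steps is*

$$O\big(T^2e^{16H(\varepsilon)}\log(T/\delta)\big).\tag{5}$$

*With those of Theorem 3.2(b), for any $\lambda>0$, it is*

$$O_{\lambda,\tau}\Big(\varepsilon^{-\kappa-2}\log^{\kappa+2}\frac1{\varepsilon\delta}\Big).\tag{6}$$

**Remark 2 (Complexity).** A step uses at most one oracle call and $O(Km)$ operations. Each of the $T$ rounds uses $O(Km^2)$ more. If $\mathcal U=\Delta_K$ and $\lambda>0$, then $\mathrm{BR}(u)_k\propto\mu_ke^{u_k/\lambda}$ and no oracle is needed.

**Remark 3 (Penalties on the kernel).** Because (6) is free of $K$, it also covers the penalty of Ahmed et al. (2026) at any fixed positive multiplier. Take all tournaments on $[m]$ as evaluators, let $\mathcal U=\Delta_K$, and let $\mu$ orient pairs independently with nominal probabilities in $(0,1)$. Among mixtures with a given kernel, the product law minimizes $D(w\|\mu)$, and the minimum is the summed Bernoulli KL divergence. The score $(C\nu)_k=\nu^\top A^k\pi$ is additive over pairs, so $\mathrm{BR}(C\nu)$ is a product law. Each step and each round then costs $O(m^2)$ operations, with no condition on $\lambda\tau$.

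### 4.2 The unpenalized KL ball

The continuous experiment of Anonymous (2027) has $\lambda=0$ and $\mathcal U=\{w:D(w\|\mu)\le\rho\}$. Here the Lagrange multiplier of the constraint can play the role of the penalty. Write $\mu[u]_k\propto\mu_ke^{u_k}$.

**Theorem 4.2 (Hard KL constraint).** *Let $\lambda=0$ and let $\mathcal U$ be the KL ball of radius $\rho$. Suppose that for a known $\gamma>0$, every policy has a worst reply with multiplier at least $\gamma$, meaning that*

$$D\big(\mu[C\nu^\star/\gamma]\,\|\,\mu\big)\ge\rho.\tag{7}$$

*Replace line 1 of Algorithm 1 by $q_t=\arg\max_{w\in\mathcal U}\{w^\top C\nu_{t-1}-\frac\gamma2D(w\|\mu)\}$. Then Theorem 3.2(b), and Theorem 4.1 with bound (6), hold for the unpenalized objective with $\kappa=1/(8\gamma\tau)$. The constants depend only on $\gamma,\tau,\rho$.*

**Remark 4 (A sufficient condition).** Suppose $\rho'=\max_{w\in\mathcal U}D(\mu\|w)$ is finite, and every policy's robust value is at least $\Lambda>0$ below its nominal value $\min_\nu J(\pi,\nu;A(\mu))$. Then $(w^\star-\mu)^\top C\nu^\star\ge\Lambda$. The optimality conditions give $w^\star=\mu[\beta C\nu^\star]$ with $\beta>0$ and $D(w^\star\|\mu)=\rho$. Since $\beta(w^\star-\mu)^\top C\nu^\star=\rho+D(\mu\|w^\star)$, condition (7) holds with $\gamma=\Lambda/(\rho+\rho')$.

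## 5 Lower Bounds and the Optimal Exponent

The bounds in this section apply to every randomized algorithm that returns an $\varepsilon$-optimal policy with probability at least $2/3$. The algorithm need not estimate the value, and its computation between oracle calls is unrestricted. We count calls in the worst case.

### 5.1 The leading constant

**Theorem 5.1 (Sharp exponent).** *There are absolute constants $\xi_0,c>0$ with the following property. Let $\lambda,\tau>0$ and $\xi=\lambda+\tau\le\xi_0$. There are fixed preference matrices, with uniform $r$ and $\mu$, such that for all sufficiently small $\varepsilon$, every algorithm needs*

$$\Omega_{\lambda,\tau}\Big(\varepsilon^{-\frac{1-c\,\xi\log(1/\xi)}{8\lambda\tau}}\Big)$$

*oracle calls on some compact convex $\mathcal U$.*

Let $\kappa^\star(\lambda,\tau)$ be the infimum of all $a$ for which $O_{\lambda,\tau}(\varepsilon^{-a})$ calls suffice on every instance. Theorems 4.1 and 5.1 give

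$$\kappa^\star(\lambda,\tau)=\frac{1+o(1)}{8\lambda\tau}\qquad\text{as }\lambda,\tau\to0.$$

The construction makes the adversary's objective strictly convex in $d\approx1/(4\lambda\tau)$ directions. A level set then has room for about $\varepsilon^{-(d-1)/2}$ separate bumps of height proportional to $\varepsilon$. Each call can detect only a bounded number of them, and opposite bumps require different policies.

### 5.2 From polynomial to exponential complexity

**Theorem 5.2 (Weak or absent penalty).** *There is an absolute constant $c>0$ with the following property. Let $\tau,\varepsilon>0$, $\lambda\ge0$ and $0<\rho\le1$ satisfy*

$$\varepsilon+\lambda\rho\le c\min\{\sqrt\rho,\ \rho/\tau\}.$$

*Then every algorithm needs at least $e^{cH(\varepsilon)}$ oracle calls on some instance of KL radius at most $\rho$, with $K\le\rho/(\tau\varepsilon)$ and $m\le K^{\lceil\sqrt\rho/\tau\rceil}$.*

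In this range, (5) is optimal up to its polynomial factor and the constant in its exponent.

**Remark 5 (The cost of exact integrals).** Set $\lambda=0$ and fix $\rho$ and $\tau$. The instances in Theorem 5.2 have size polynomial in $1/\varepsilon$, and the continuous algorithm of Anonymous (2027) solves them in polynomially many iterations. Any implementation of its integrals by convex programs therefore needs $\exp(\Omega(\rho/(\tau\varepsilon)))$ of them in the worst case.

## 6 Conclusion

For convex sets of evaluator mixtures, robust NLHF does not need a convex inner problem to admit a polynomial rate. Any fixed positive KL penalty suffices, because a global optimum attracts sampled fictitious play with inverse-polynomial probability. Weak regularization is paid for in the exponent, which in the oracle model is asymptotically $1/(8\lambda\tau)$. Two questions remain open: the exact exponent at fixed $\lambda$ and $\tau$, and the complexity of the unpenalized KL ball without condition (7).

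## References

S. Ahmed, D. Ghosh, D. Tang, Y. Wang, A. Velasquez, and Y. Wang. Robust Nash alignment under preference uncertainty. arXiv:2610.00715, 2026.

Anonymous. Robust Nash learning from human feedback under preference uncertainty. Submission to ICLR, 2027.

I. Bárány and Z. Füredi. Computing the volume is difficult. *Discrete & Computational Geometry*, 1987.

M. Bernasconi, M. Castiglioni, A. Celli, and G. Farina. A unifying framework for quasi-polynomial optimization of fixed-degree polynomials. arXiv:2607.25693, 2026.

I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 1975.

R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 1974.

D. Fudenberg and D. Kreps. Learning mixed equilibria. *Games and Economic Behavior*, 1993.

D. Gupta, A. Fisch, C. Dann, and A. Agarwal. Mitigating preference hacking in policy optimization with pessimism. arXiv:2503.06810, 2025.

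L. P. Hansen and T. J. Sargent. Robust control and model uncertainty. *American Economic Review*, 2001.

J. Hofbauer and W. Sandholm. On the global convergence of stochastic fictitious play. *Econometrica*, 2002.

S. Kakutani. Ein Beweis des Satzes von M. Eidelheit über konvexe Mengen. *Proceedings of the Imperial Academy*, 1937.

H. Khalaf, S. L. Wang, D. Halpern, I. Shapira, F. du Pin Calmon, and A. D. Procaccia. Robust AI evaluation through maximal lotteries. arXiv:2602.21297, 2026.

R.-A. Lascu and M. B. Majka. Non-convex entropic mean-field optimization via Best Response flow. arXiv:2505.22760, 2025.

R. Lipton, E. Markakis, and A. Mehta. Playing large games using simple strategies. In *ACM EC*, 2003.

R. Munos et al. Nash learning from human feedback. In *ICML*, 2024.

Y. Nesterov. Primal-dual subgradient methods for convex problems. *Mathematical Programming*, 2009.

J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Transactions on Information Theory*, 1984.

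S. Vavasis. Approximation algorithms for indefinite quadratic programming. *Mathematical Programming*, 1992.

## A Proofs of the main results

Throughout, $|\cdot|$ denotes the Euclidean norm and $\mathbf e_s$ a coordinate vector.

### A.1 Proof of Proposition 3.1: stability at a worst reply

Optimality in $\nu$ gives $\nu^\star=G(C^\top w^\star)$. By (2),

$$\Phi(w^\star,\nu)=\Phi^\star-\mathcal E(\nu).\tag{8}$$

It remains to show that $\Phi(w,\nu)-\Phi(w^\star,\nu)\ge\lambda D(w^\star\|w)$. For $\lambda=0$ this is the definition of $w$. For $\lambda>0$ it is the Pythagorean inequality of Csiszár (1975), whose proof we recall.

For $0<s<1$, let $w_s=(1-s)w+sw^\star\in\mathcal U$. Direct expansion gives

$$(1-s)D(w\|\mu)+sD(w^\star\|\mu)=D(w_s\|\mu)+(1-s)D(w\|w_s)+sD(w^\star\|w_s).$$

Consequently,

$$\Phi(w,\nu)\ge\Phi(w_s,\nu)\ge(1-s)\Phi(w,\nu)+s\Phi(w^\star,\nu)+\lambda sD(w^\star\|w_s).$$

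Rearrange, divide by $s$, and let $s\downarrow0$, using lower semicontinuity of $D$. ∎

### A.2 Proof of Theorem 3.2: global success probability

Let $P$ be the law of $(k_1,\dots,k_n)$ in a trial, and let $P^\star=(w^\star)^{\otimes n}$, with expectation $\mathbb E^\star$. Regard $\nu_t$, $q_{t+1}$ and $\mathcal E_t=\mathcal E(\nu_t)$ as functions of $k_1,\dots,k_t$. The chain rule gives

$$D_n:=D(P^\star\|P)=\sum_{t=1}^n\mathbb E^\star D(w^\star\|q_t).\tag{9}$$

**From divergence to probability.** Let $M\ge2$, $n=\lfloor M/(\tau\varepsilon)\rfloor$ and $F=\{\mathcal E_n\le\varepsilon\}$. By (4), the trial succeeds on $F$. Lemma B.1(a) gives $\mathbb E^\star\mathcal E_n\le\varepsilon/M$, so $P^\star(F)\ge1-1/M$. Data processing, applied to the indicator of $F$, gives $D_n\ge P^\star(F)\log(1/P(F))-\log2$. Hence

$$P(F)\ge\exp\Big(-\frac M{M-1}(D_n+\log2)\Big).\tag{10}$$

**Part (a).** If $\lambda\rho\tau t\le1$, term $t$ of (9) is at most $\rho$. Otherwise, (4) and Lemma B.1(a) bound it by $\mathbb E^\star\mathcal E_{t-1}/\lambda\le1/(\lambda\tau t)$. In both cases it is at most $2\rho/(1+\lambda\rho\tau t)$. With $M=2$,

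$$D_n\le\int_0^{2/(\tau\varepsilon)}\frac{2\rho\,dt}{1+\lambda\rho\tau t}=2H(\varepsilon/2)\le4H(\varepsilon).$$

Substituting in (10) proves (a).

**Part (b).** The terms with $\lambda\rho\tau t\le1$ sum to at most $1/(\lambda\tau)$. The term $t=1$ is also at most $1/(\lambda\tau)$. By (4) and Lemma B.1(b), each remaining term is at most $\kappa/(t-1)+O_{\lambda,\tau}((t-1)^{-3/2})$. Therefore

$$D_n\le\kappa\log(M/\varepsilon)+O_{\lambda,\tau}(1).$$

For $M=2+\log(1/\varepsilon)$, this implies $(D_n+\log2)/(M-1)=O_{\lambda,\tau}(1)$. Thus (10) gives $\log(1/P(F))\le\kappa\log(M/\varepsilon)+O_{\lambda,\tau}(1)$. ∎

### A.3 Proof of Theorem 4.1: dimension-free convergence

Every $f_i$ dominates $g$, so $V^\star\le\bar V$. Conditionally on earlier rounds, all trials in round $i$ fail with probability at most $(1-p)^N\le\delta/T$. Thus, with probability at least $1-\delta$,

$$f_i(\pi_i)\le g(\pi_i)+\varepsilon/2\qquad\text{for all }i.\tag{11}$$

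Put $W_i=\max_\pi\sum_{l\le i}lf_l(\pi)$ and $W_0=0$. Since $\pi_i=G(\bar a_{i-1})$, identity (2) gives

$$\sum_{l<i}lf_l(\pi)=W_{i-1}-S_{i-1}\tau D(\pi\|\pi_i),$$

$$f_i(\pi)=f_i(\pi_i)+(a_i-\bar a_{i-1})^\top(\pi-\pi_i)-\tau D(\pi\|\pi_i).$$

Add $i$ times the second identity to the first. The entries of $a_i-\bar a_{i-1}$ lie in $[-1,1]$, so (3) yields

$$W_i\le W_{i-1}+if_i(\pi_i)+\frac{(2i)^2}{8\tau S_i}\le W_{i-1}+if_i(\pi_i)+\frac1\tau.$$

Sum over $i$ and divide by $S_T$. By (11) and concavity of $g$,

$$\bar V\le g(\bar\pi)+\frac\varepsilon2+\frac2{\tau(T+1)}\le g(\bar\pi)+\varepsilon.$$

There are $TN(n+1)$ steps. Substituting the two choices of $(n,p)$ gives (5) and (6). ∎

### A.4 Proof of Theorem 4.2: the hard KL constraint

Constants here depend only on $\gamma,\tau,\rho$. Fix a worst reply satisfying (7), and put $u^\star=C\nu^\star$. Given $\nu$, put $u=C\nu$ and $\mathcal E=\mathcal E(\nu)$, and let $q$ be the modified sampling law. We claim that

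$$D(w^\star\|q)\le\mathcal E/\gamma+O(\mathcal E^{3/2}).\tag{12}$$

**Stability of the multiplier.** Define $\varrho(\beta,u)=D(\mu[\beta u]\|\mu)$. By the Lagrange conditions, $q=\mu[\hat\beta u]$, where $\hat\beta$ is the largest $\beta\in[0,2/\gamma]$ with $\varrho(\beta,u)\le\rho$.

We have $\partial_\beta\varrho=\beta\operatorname{Var}_{\mu[\beta u]}(u)$. For $u\in[0,1]^K$, the laws $\mu[\beta u]$ with $0\le\beta\le2/\gamma$ have mutual density ratios at most $e^{2/\gamma}$, so these variances agree up to that factor. By (7), one of the variances at $u^\star$ is at least $2\rho\gamma^2$. Hence

$$\partial_\beta\varrho(\beta,u^\star)\ge2\rho\gamma e^{-2/\gamma}\qquad\text{for }1/\gamma\le\beta\le2/\gamma.$$

The derivative of $\varrho(\beta,\cdot)$ in direction $v$ is $\beta^2\operatorname{Cov}_{\mu[\beta u]}(u,v)$. With Pinsker's inequality, this gives, for $\beta\le2/\gamma$,

$$|\varrho(\beta,u)-\varrho(\beta,u^\star)|\le2\gamma^{-2}\|u-u^\star\|_\infty\le2\gamma^{-2}\sqrt{\mathcal E/(2\tau)}.$$

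So there is a constant $c_1>0$ such that $\varrho(1/\gamma+c_1\sqrt{\mathcal E},u)\ge\rho$ whenever $c_1\sqrt{\mathcal E}<1/\gamma$.

**Proof of (12).** Suppose $c_1\sqrt{\mathcal E}<1/\gamma$. Then $u$ is nonconstant, so $\varrho(\cdot,u)$ is strictly increasing. It follows that $\hat\beta\le1/\gamma+c_1\sqrt{\mathcal E}$ and $D(q\|\mu)=\rho$. Using (8) and $\Phi(q,\nu)\le\Phi^\star$,

$$D(w^\star\|q)=D(w^\star\|\mu)-D(q\|\mu)+\hat\beta\,u^\top(q-w^\star)\le\hat\beta\big[\Phi(q,\nu)-\Phi(w^\star,\nu)\big]\le\hat\beta\,\mathcal E.$$

If instead $c_1\sqrt{\mathcal E}\ge1/\gamma$, then $D(w^\star\|q)\le\rho+2/\gamma=O(\mathcal E^{3/2})$. This proves (12).

**Conclusion.** Lemma B.1(b) gives $\mathbb E^\star\mathcal E_t^{3/2}=O(t^{-3/2})$. The first term of (9) is at most $\rho+2/\gamma$. By (12), each term with $t\ge2$ is at most $1/(8\gamma\tau(t-1))+O((t-1)^{-3/2})$. The trial's output still uses the unpenalized $\mathrm{BR}$, so the rest of Sections A.2 and A.3 applies unchanged. ∎

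### A.5 Proof of Theorem 5.1: the sharp exponent

**The instance.** Set

$$L=\lceil1/\xi\rceil,\quad\eta=24\xi\log L,\quad\chi=\frac{(1-\eta)(1-1/L)}2,\quad d=\Big\lceil\frac{(1-1/L)^2\chi^2}{\lambda\tau}\Big\rceil-1.$$

For small $\xi_0$ we have $L,d\ge2$ and $\eta<1$. Further constants in this proof may depend on $\lambda$ and $\tau$.

Responses are pairs $(s,z)\in[L]\times\{\pm1\}^d$, and we call $s$ the type. Evaluators are triples $(s,b,\sigma)\in[L]\times[d]\times\{\pm1\}$. Evaluator $(s,b,\sigma)$ prefers $(s,z)$ to each response of another type with probability

$$\tfrac12\big(1+\eta+(1-\eta)\sigma z_b\big)\in\{\eta,1\}.$$

All comparisons not determined by this rule and reciprocity have probability $1/2$.

We use mixtures of the form $w(s,b,\sigma)=(\alpha_s+\sigma x_{s,b})/(2d)$, with $\alpha\in\Delta_L$ and $x_s\in\mathbb R^d$. Suppose a policy has uniform type marginal and $\mathbb E[z\mid s]=v$ for every $s$. Averaging the comparison rule gives

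$$(C^\top w)_{(s,z)}=\frac12-\frac\eta{2L}+\frac\eta2\alpha_s+\frac\chi d\langle x_s,z\rangle-\frac{1-\eta}{2Ld}\sum_{s'\ne s}\langle x_{s'},v\rangle.\tag{13}$$

Let $\phi_v(w)=\max_\nu\Phi(w,\nu)$ for these scores. It is given explicitly by (2).

For $|y|\le1/2$, let $p_s(y)$ be the mixture with $\alpha=(1-1/L)\mathbf e_s+L^{-2}\mathbf1$, $x_s=y$, and $x_{s'}=0$ for $s'\ne s$. It is affine in $y$, and all its entries are at least $1/(2dL^2)$. Put $\psi_v(y)=\phi_v(p_s(y))$, which does not depend on $s$.

**Mixing types does not help the adversary.** We show that there is $R\in(0,1/2]$ such that

$$\phi_v\Big(\sum_s\beta_sp_s(y_s)\Big)\le\max_s\psi_v(y_s)\qquad\text{for }\beta\in\Delta_L,\ |y_s|\le R,\ |v|\le R.\tag{14}$$

By symmetry, assume that $\beta_1=1-\zeta$ is the largest coordinate of $\beta$.

First let all $y_s=0$. Up to an additive constant, the left side of (14) is $S(\beta)-\lambda\sum_s\alpha_s\log\alpha_s$, where

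$$\alpha=(1-1/L)\beta+L^{-2}\mathbf1,\qquad S(\beta)=\tau\log\sum_se^{\eta'\beta_s/\tau},\qquad\eta'=\frac\eta2(1-1/L)\ge6\xi\log L.$$

We have $S(\mathbf e_1)\ge\eta'$. Any $\beta'\in\Delta_L$ with all coordinates at most $1/2$ has $S(\beta')\le\eta'/2+\tau\log L$. If $\zeta\ge1/2$, then $\beta$ is such a vector. Otherwise $\beta=(1-2\zeta)\mathbf e_1+2\zeta\beta'$ for such a vector. In either case, convexity of $S$ gives

$$S(\beta)\le S(\mathbf e_1)-\zeta(\eta'/2-\tau\log L).$$

Along the segment from $\mathbf e_1$ to $\beta$, the coordinates of $\alpha$ stay in $[L^{-2},1]$, and $\alpha$ moves by at most $\zeta$ in total variation. So $\sum_s\alpha_s\log\alpha_s$ changes by at most $2\zeta\log L$. Combining the two estimates,

$$\phi_v\Big(\sum_s\beta_sp_s(0)\Big)\le\psi_v(0)-\zeta\,\xi\log L.\tag{15}$$

Now consider $\phi_v(\sum_s\beta_sp_s(y_s))-\phi_v(\sum_s\beta_sp_s(0))$. This difference is smooth on a neighborhood of the compact parameter set, and it vanishes when all $y_s=0$. Its gradient in $\beta$ is therefore $O(\max_s|y_s|)$, uniformly. For small $R$, its value at $\beta$ exceeds its value at $\mathbf e_1$, namely $\psi_v(y_1)-\psi_v(0)$, by at most $\zeta\,\xi\log L$. Adding (15) proves (14).

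**Curvature.** The function $\psi_0$ is even. Differentiating it by means of (2) and (13) gives

$$\nabla^2\psi_0(0)=\Big(\frac{\omega\chi^2}{\tau d^2}-\frac\lambda{ad}\Big)I,\qquad\omega=\frac{e^{\eta'/\tau}}{e^{\eta'/\tau}+L-1},\qquad a=1-\frac1L+\frac1{L^2}.$$

Since $\eta'\ge6\tau\log L$, both $\omega$ and $a$ are at least $1-1/L$. The choice of $d$ thus makes this Hessian positive definite. After shrinking $R$, there is $c_0>0$ such that $\psi_v$ is $c_0$-strongly convex on $\{|y|\le R\}$ for every $|v|\le R$.

**The hidden points.** Fix a level $\ell$ with $\psi_0(0)<\ell<\min_{|y|=R}\psi_0(y)$. Set

$$Y=\{y:|y|\le R,\ \psi_0(y)\le\ell\},\qquad\mathcal U_0=\operatorname{conv}\bigcup_sp_s(Y).$$

The set $Y$ is convex and symmetric, and it contains a ball of some radius $R'>0$ around $0$.

For small $h>0$, each unit vector $\theta$ has a unique positive multiple $y_\theta$ with $|y_\theta|\le R$ and $\psi_0(y_\theta)=\ell+h$. These points satisfy $y_{-\theta}=-y_\theta$ and $|y_\theta|\ge R'$, so $|y_\theta-y_{\theta'}|\ge R'|\theta-\theta'|$.

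Choose a symmetric set $\Theta$ of unit vectors with pairwise distances at least $\sqrt{8h/c_0}/R'$ and with $|\Theta|=\Omega(h^{-(d-1)/2})$. For distinct $\theta,\theta'\in\Theta$, strong convexity gives

$$\psi_0\Big(\frac{y_\theta+y_{\theta'}}2\Big)\le\ell+h-\frac{c_0}8|y_\theta-y_{\theta'}|^2\le\ell.$$

So the points $p_{s,\theta}=p_s(y_\theta)$ satisfy condition (i) of Lemma B.2. Define $\mathcal U_\theta$ as in that lemma.

**Opposite points require different policies.** Let $\mathcal L_\theta(\pi)=1-g(\pi)$ when the ambiguity set is $\mathcal U_\theta$. The function $\max\{\mathcal L_\theta,\mathcal L_{-\theta}\}$ is convex. It is invariant under permutations of the types and under $z\mapsto-z$, as one sees by relabeling the evaluators correspondingly. Averaging a policy over these symmetries produces uniform types and $\mathbb E[z\mid s]=0$. Hence every policy satisfies

$$\max\{\mathcal L_\theta(\pi),\mathcal L_{-\theta}(\pi)\}\ge\psi_0(y_\theta)=\ell+h.\tag{16}$$

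On the other hand, for small $t>0$ take $\pi(s,z)=r(s,z)(1+t\langle\theta,z\rangle)$. This policy has $v=t\theta$. Its $\chi^2$-divergence from $r$ is $t^2$, so $D(\pi\|r)\le t^2$. Every point of $\mathcal U_\theta$ has the form in (14) with $y_s\in\operatorname{conv}(Y\cup\{y_\theta\})$. By (14) and convexity of $\psi_{t\theta}$,

$$\mathcal L_\theta(\pi)\le\tau t^2+\max\Big\{\max_Y\psi_{t\theta},\ \psi_{t\theta}(y_\theta)\Big\}.$$

By (13), $\partial_t\psi_{t\theta}(y)$ equals $-\frac{1-\eta}{2Ld}\langle y,\theta\rangle$ times the mass that the Gibbs reply to $p_s(y)$ places outside type $s$. That mass lies in $[\frac12e^{-1/\tau},1]$. Therefore $\psi_{t\theta}\le\ell+t$ on $Y$, and $\psi_{t\theta}(y_\theta)\le\ell+h-c_1t$ for some $c_1\in(0,1]$ independent of $\theta$ and $h$.

Take $h=4\varepsilon/c_1$ and $t=h/2$. For small $\varepsilon$ and every $\theta\in\Theta$,

$$\min_\pi\mathcal L_\theta(\pi)\le\ell+h-2\varepsilon+O(\varepsilon^2)<\ell+h-\varepsilon.$$

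Together with (16), this verifies condition (ii) of Lemma B.2.

The lemma now gives a lower bound of $\Omega(\varepsilon^{-(d-1)/2})$ calls. Finally, since $8\lambda\tau\le2\xi^2$,

$$\frac{d-1}2\ge\frac{(1-\eta)^2(1-1/L)^4}{8\lambda\tau}-1\ge\frac{1-2\eta-4\xi-2\xi^2}{8\lambda\tau}.$$

As $\eta=O(\xi\log(1/\xi))$, the theorem follows. ∎

### A.6 Proof of Theorem 5.2: weak or absent penalty

We choose a large absolute constant $C_0\ge100$ below, and then choose $c$ small in terms of $C_0$.

**The instance.** Put $\Lambda=C_0(\varepsilon+\lambda\rho)$ and $B=\lceil\sqrt\rho/\tau\rceil$. The hypothesis gives $\rho/(\tau\Lambda)\ge B/(2cC_0)$. For small $c$ we can therefore choose $d=B2^j$, with $j\ge0$ an integer, such that

$$\frac\rho{2\tau\Lambda}<d\le\frac\rho{\tau\Lambda}.$$

Taking $c$ smaller makes $d$ exceed any prescribed absolute constant.

Split $d$ coordinates into $B$ equal blocks. A response is a vector $z\in\{\pm1\}^d$ in which every block is plus or minus a row of a fixed Hadamard matrix of order $2^j$. Under the uniform reference $r$, the blocks are independent, with mean zero and identity covariance. Evaluators are pairs $(b,\sigma)\in[d]\times\{\pm1\}$, with $\mu$ uniform and

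$$A^{(b,\sigma)}_{zz'}=\tfrac12+\tfrac\sigma4(z_b-z'_b).$$

Thus $K=2d$ and $m=(2d/B)^B$, which satisfy the stated size bounds.

Let $R=\sqrt\rho/2$. For $x\in[-R,R]^d$, set $w_x(b,\sigma)=(1+\sigma x_b)/(2d)$. Then $D(w_x\|\mu)\le|x|^2/d\le\rho$. For a policy with mean $v=\mathbb E_\pi z$,

$$\max_\nu\Phi(w_x,\nu)=\frac12+\psi(x)-\frac{\langle x,v\rangle}{4d},\qquad\psi(x)=\tau\log\mathbb E_re^{\langle x,z\rangle/(4\tau d)}-\lambda D(w_x\|\mu).\tag{17}$$

**Curvature.** Each block contributes at most $R/(4\tau B)\le1/8$ in absolute value to the exponent in (17). The tilted law of $z$ is thus a product over blocks, with block densities in $[e^{-1/4},e^{1/4}]$. Its covariance lies between $e^{-1/4}I$ and $e^{1/4}I$. The Hessian of $D(w_x\|\mu)$ lies between $0$ and $\frac4{3d}I$, and $\lambda\le1/(C_0\tau d)$. Hence, on the cube,

$$\frac I{32\tau d^2}\preceq\nabla^2\psi\preceq\frac I{8\tau d^2}.\tag{18}$$

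Put $\Gamma=R^2/(\tau d)$, so that $\Gamma\ge\Lambda/4$. Since $\psi$ is even and $\psi(0)=0$, we have $0\le\psi\le\Gamma/16$.

**The hidden points.** Set

$$h=32\varepsilon,\qquad s^2=\frac{512h}\Gamma,\qquad Z=\frac1{8\pi es^2}=\frac{c_2\Gamma}h,$$

where $c_2$ is an absolute constant. Choose $C_0$ large enough that $Z\ge e(1+\lambda\rho/\varepsilon)$. In particular, $s\le1$ and $h/\Gamma<1/32$.

A ball of radius $sR\sqrt d$ has volume at most $(2\pi es^2R^2)^{d/2}$. So a maximal $sR\sqrt d$-separated subset of $[R/2,R]^d$ has at least $Z^{d/2}$ points. The range of $\psi$ is covered by at most $\Gamma/h$ intervals of length $h$. Hence at least $c_2Z^{d/2-1}$ of these points have $\psi$-values in a common interval $[\ell+h,\ell+2h]$.

Let $\Theta$ consist of those points and their negatives. It is still $sR\sqrt d$-separated. By (18), the midpoint of any two distinct members has $\psi$-value at most $\ell+2h-\Gamma s^2/256=\ell$. Thus condition (i) of Lemma B.2 holds with

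$$L=1,\qquad p_{1,x}=w_x,\qquad\mathcal U_0=\{w_{x'}:x'\in[-R,R]^d,\ \psi(x')\le\ell\}.$$

**Opposite points require different policies.** Let $\mathcal L_x=1-g$ for the set $\mathcal U_x$. By (17), every policy has $\max\{\mathcal L_x,\mathcal L_{-x}\}\ge\frac12+\psi(x)$.

Given $x\in\Theta$, put $v=hx/(\Gamma\tau d)$. Take the product policy whose density on block $I$, relative to $r$, is $1+\langle v_I,z_I\rangle$. It is valid because $|\langle v_I,z_I\rangle|\le h/(2\Gamma)$. It has mean $v$, and $\tau D(\pi\|r)\le\tau|v|^2\le h^2/\Gamma<\varepsilon$.

We have $|\langle x',v\rangle|/(4d)\le h/4$ throughout the cube, and $\langle x,v\rangle/(4d)\ge h/16$. So the convex function $\psi(x')-\langle x',v\rangle/(4d)$ is at most $\psi(x)-h/16$ both at $x'=x$ and wherever $\psi(x')\le\ell$. The same bound holds on their convex hull. Therefore

$$\min_\pi\mathcal L_x(\pi)<\tfrac12+\psi(x)-\varepsilon,$$

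which verifies condition (ii).

**Counting.** For large $d$, Lemma B.2 requires at least $|\Theta|/6\ge Z^{d/4}$ calls. With $a=\lambda\rho/\varepsilon$,

$$\frac d4\log Z\ge\frac\rho{8C_0\tau\varepsilon}\cdot\frac{1+\log(1+a)}{1+a}\ge\frac\rho{8C_0\tau\varepsilon}\cdot\frac{\log(1+a)}a=\frac{H(\varepsilon)}{8C_0}.$$

The second inequality is equivalent to $a\ge\log(1+a)$. At $a=0$, the ratio $\log(1+a)/a$ is read as $1$. ∎

## B Auxiliary lemmas

### B.1 The Gibbs reply to a random panel

**Lemma B.1.** *Let $k_1,k_2,\dots$ be independent with law $w^\star$. Define $\nu_t$ as in Algorithm 1, and put $\mathcal E_t=\tau D(\nu_t\|\nu^\star)$.*

*(a) For $t\ge0$, $\mathbb E\,\mathcal E_t\le1/(\tau(t+1))$.*

*(b) For $t\ge1$, $\mathbb E\,\mathcal E_t\le1/(8\tau t)+O_\tau(t^{-3/2})$ and $\mathbb E\,\mathcal E_t^2=O_\tau(t^{-2})$.*

*Proof.* Identity (2) at $\nu=r$ and Hoeffding's lemma give $\mathcal E_0\le1/(8\tau)$.

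For $t\ge1$, let $X=\frac1t\sum_{s\le t}C_{k_s}-C^\top w^\star$, so that $\nu_{t,j}\propto\nu^\star_je^{X_j/\tau}$. Each $X_j$ is centered, has variance at most $1/(4t)$, and satisfies $\mathbb Ee^{aX_j}\le e^{a^2/(8t)}$ for all real $a$. Define

$$f(a)=\log\sum_j\nu_j^\star e^{aX_j/\tau}.$$

Then $\mathcal E_t=\tau(f'(1)-f(1))$.

(a) Convexity gives $f'(1)\le f(2)-f(1)$, so $\mathcal E_t\le\tau(f(2)-2f(1))$. Jensen's inequality gives $\mathbb Ef(1)\ge0$ and $\mathbb Ef(2)\le1/(2t\tau^2)$. Thus $\mathbb E\,\mathcal E_t\le1/(2\tau t)\le1/(\tau(t+1))$.

(b) We have $\mathcal E_t=\tau\int_0^1af''(a)\,da$. Here $\tau^2f''(a)$ is the variance of $X_j$ when $j$ has law proportional to $\nu^\star_je^{aX_j/\tau}$.

Put $Y_j=X_j-\langle\nu^\star,X\rangle$, so that $|Y_j|\le2$. Jensen's inequality gives $\sum_j\nu_j^\star e^{aY_j/\tau}\ge1$. For $0\le a\le1$, the tilted probability of $j$ is therefore at most $\nu_j^\star e^{aY_j/\tau}\le\nu_j^\star(1+c_\tau|Y_j|)$, where $c_\tau$ depends only on $\tau$. Hence

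$$\mathcal E_t\le\frac1{2\tau}\sum_j\nu_j^\star Y_j^2\,(1+c_\tau|Y_j|).\tag{19}$$

We have $\mathbb E\sum_j\nu_j^\star Y_j^2\le\mathbb E\sum_j\nu_j^\star X_j^2\le1/(4t)$. Each $Y_j$ is an average of $t$ independent centered variables bounded by $2$, so $\mathbb EY_j^4=O(t^{-2})$ and $\mathbb E|Y_j|^3=O(t^{-3/2})$. This proves the first bound. The second follows because (19) and Jensen's inequality give $\mathcal E_t^2\le O_\tau(1)\sum_j\nu_j^\star Y_j^4$. ∎

### B.2 Hiding points from a convex oracle

We use Kakutani's (1937) separation theorem: any two disjoint convex subsets of a real vector space are contained, respectively, in two complementary convex sets.

**Lemma B.2.** *Let $\mathcal U_0\subseteq\Delta_K$ be nonempty, compact and convex. Let $\Theta$ be a finite set partitioned into pairs $\{\theta,-\theta\}$. Given points $p_{s,\theta}\in\Delta_K$ for $s\in[L]$, put*

$$\mathcal U_\theta=\operatorname{conv}\big(\mathcal U_0\cup\{p_{1,\theta},\dots,p_{L,\theta}\}\big).$$

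*Suppose that:*

*(i) $(p_{s,\theta}+p_{s,\theta'})/2\in\mathcal U_0$ for every $s$ and all $\theta\ne\theta'$;*

*(ii) for every $\theta$, no policy is $\varepsilon$-optimal for both $\mathcal U_\theta$ and $\mathcal U_{-\theta}$.*

*Then any algorithm that returns an $\varepsilon$-optimal policy with probability at least $2/3$ on every $\mathcal U_\theta$ needs at least $|\Theta|/(6L)$ oracle calls.*

*Proof.* Suppose the algorithm uses at most $Q$ calls. Fix its random choices and run it on $\mathcal U_0$, stopping it with an arbitrary output if it attempts more than $Q$ calls.

Consider a query $f$ with answer $w$. Let $S$ be the set of $w'\in\Delta_K$ for which $(f(w'),|w'|)$ is lexicographically smaller than $(f(w),|w|)$. This set is convex and disjoint from $\mathcal U_0$. So there is a convex set $E\supseteq\mathcal U_0$ whose complement is convex and contains $S$.

By (i), for each $s$ the complement contains $p_{s,\theta}$ for at most one $\theta$. For all but $L$ values of $\theta$, we thus have $\mathcal U_\theta\subseteq E$, and the oracle for $\mathcal U_\theta$ also answers $w$.

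The whole run is therefore unchanged for all but $LQ$ values of $\theta$. By (ii), its output is $\varepsilon$-optimal for at most half of $\Theta$. Averaging over a uniform $\theta$ and the random choices gives $2/3\le1/2+LQ/|\Theta|$. ∎
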